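# When Are Symmetric Entropic Affinities Saturated?

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric entropic affinities, the input of the SNEkhorn algorithm, minimize a transport cost over symmetric stochastic $n\times n$ matrices whose rows have perplexity at least $\xi$. Their purpose is to give every row perplexity exactly $\xi$. Van Assel, Vayer, Flamary and Courty state that at least $n-1$ rows are saturated in this sense, and expect all $n$ to be saturated under further assumptions. We prove saturation of all $n$ rows in two settings: for every metric cost, and for the squared Euclidean cost on samples from a closed $d$-dimensional manifold when $K\log n\le\xi\le n/K$. The order $\log n$ is optimal up to a factor $(\log\log n)^d$. On arbitrary Euclidean data, every row has perplexity at most $e^2\xi$. Some assumption is necessary, because the $n-1$ bound is false as stated. The number of rows guaranteed to be saturated is slightly below $n/2$, and we determine its asymptotic proportion to within $\xi^{-2}$.

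## 1 Introduction

Neighbor embedding methods describe a dataset by a matrix of affinities between its samples. When the sampling density varies, no single kernel bandwidth suits all points. Entropic affinities [6], used in t-SNE [12], choose one bandwidth per point so that all rows have the same perplexity, or effective number of neighbors. The resulting matrix is not symmetric, and averaging it with its transpose destroys the calibration.

**Symmetric Entropic Affinities.** Van Assel et al. [10] obtain a symmetric version from a convex program in which the row perplexities are bounded from below. The calibration is retained exactly when these constraints are saturated. The central result of [10] (Section 3.2, "Saturation of the entropies") asserts that the solution is unique and that at most one row is unsaturated. The authors observe full saturation numerically and leave its proof, under additional assumptions on the cost, open.

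**Saturation in Later Work.** The extension to general transport plans in [11] takes positivity of the entropy multipliers as a hypothesis. The application in [5] asserts saturation of all rows without proof. We know of no earlier sufficient condition on the cost, and of no earlier counterexample.

**Contributions.** We derive complete optimality conditions and give six points of the plane that contradict the $n-1$ bound (Section 2). We then prove that the triangle inequality saturates all rows (Section 3.1), and that squared Euclidean costs control every perplexity up to an absolute factor (Section 3.2). Section 3.3 gives the correct guarantee for arbitrary costs. Finally, Section 4 shows that on manifold data full saturation sets in at perplexity $(\log n)^{1+o(1)}$, and identifies the bandwidths above this threshold.

**Notations.** Throughout, $1<\xi<n$ and $L=\log\xi$. We set $h(t)=-t\log t$, $h(0)=0$, and $E_i(P)=\sum_jh(P_{ij})$. The perplexity of row $i$ is $e^{E_i(P)}$. The set of symmetric nonnegative matrices with unit row sums is $\mathcal P$. The set of symmetric matrices with zero diagonal and positive off-diagonal entries is $\mathcal D$. For probability vectors, $\mathrm{KL}(q|p)=\sum_jq_j\log(q_j/p_j)$.

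## 2 Symmetric Entropic Affinities and Duality

For a cost $C\in\mathcal D$, the symmetric entropic affinity $P^{\rm se}$ of [10] solves
$$\min_{P\in\mathcal P}\ \langle P,C\rangle\quad\text{subject to}\quad E_i(P)\ge L\ \text{ for all } i.\tag{SEA}$$
Row $i$ is *saturated* if $E_i(P^{\rm se})=L$.

**Optimality Conditions.** As in [10], the dual problem is to maximize, over $\gamma\ge0$ and $\lambda\in\mathbb R^n$, the infimum over symmetric $P\ge 0$ of
$$\langle P,C\rangle+\sum_i\gamma_i\Big(L+1-E_i(P)-\sum_jP_{ij}\Big)+\sum_i\lambda_i\Big(1-\sum_jP_{ij}\Big).$$
We call $(\gamma,\lambda)$ a *certificate* for a feasible $P$ if $\gamma\ge0$, $\gamma_i(E_i(P)-L)=0$ for all $i$, and for all $i,j$,
$$P_{ij}=\exp\frac{\lambda_i+\lambda_j-2C_{ij}}{\gamma_i+\gamma_j}\qquad\text{if }\gamma_i+\gamma_j>0,\tag{1}$$
$$\lambda_i+\lambda_j\le2C_{ij},\ \text{ with equality when }P_{ij}>0,\qquad\text{if }\gamma_i+\gamma_j=0.\tag{2}$$
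The proofs of the proposition and theorems below are in Appendix A.

**Proposition 1 (Optimality).** *Let $C$ be symmetric.*

*(a) A feasible $P$ is optimal if and only if it has a certificate. Its certificates are then exactly the dual solutions.*

*(b) In that case, every $Q\in\mathcal P$ satisfies*
$$\langle Q-P,C\rangle\ge\sum_{i:\gamma_i>0}\gamma_i\big[E_i(Q)-L+\mathrm{KL}(Q_{i:}|P_{i:})\big].\tag{3}$$

*(c) If $C\in\mathcal D$, the optimum is unique, $\lambda\le0$ and $\gamma\neq0$. Moreover, $P_{ij}=0$ whenever $i\ne j$ and $\gamma_i=\gamma_j=0$.*

**Failure of the $n-1$ Bound.** The proof in [10] uses (2) as an equality for all pairs, and concludes that two multipliers cannot both vanish. This overlooks the constraint $P_{ij}\ge0$. Uniqueness and the formula (1) for positive $\gamma$ are unaffected, but the bound itself fails.

**Example 2.** Take $\xi=2$ and the squared Euclidean cost on $\{-1,0,1\}\times\{0,4\}$. For $t\in[1/4,1/3]$, let $Z=1+t+t^2+t^8+t^{10}+t^{17}$. Give the four corners $\gamma_i=2/\log(1/t)$ and $\lambda_i=-\gamma_i\log Z$. Give the two midpoints $\gamma_i=\lambda_i=0$. Conditions (1) and (2) hold for the matrix in $\mathcal P$ whose corner and midpoint rows are, up to order,
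$$Z^{-1}(1,t,t^2,t^8,t^{17},t^{10}),\qquad Z^{-1}(t,\ Z-2t-2t^{17},\ t,\ t^{17},\ 0,\ t^{17}).$$
The corner entropy is below $0.68$ at $t=1/4$ and above $0.78$ at $t=1/3$, so it equals $\log2$ for some $t$ in between. On this interval, a midpoint row has two entries in $[0.19,0.24]$ and one in $[0.53,0.62]$. Its entropy is at least $2h(0.19)+h(0.62)>0.92$. By Proposition 1, this matrix is $P^{\rm se}$, and two of its six rows have perplexity above $2.5$.

## 3 Saturation of the Entropies

This section gives deterministic guarantees for three classes of costs.

### 3.1 Metric Costs

We call $C$ a *star centered at $\ell$* if $C_{jk}=C_{j\ell}+C_{\ell k}$ for all $j\ne k$.

**Theorem 3 (Full saturation).** *Let $C\in\mathcal D$, and let $\ell$ satisfy $C_{jk}\le C_{j\ell}+C_{\ell k}$ for all $j,k$. Then row $\ell$ is saturated. Unless $C$ is a star centered at $\ell$, every dual solution has $\gamma_\ell>0$.*

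*In particular, a metric cost saturates all $n$ rows for every $\xi\in(1,n)$. If it is not a star, (1) gives every entry of $P^{\rm se}$.*

For the squared Euclidean cost, the hypothesis says that no triangle of data points is obtuse at $x_\ell$. This is typical in high dimension, as in the random construction of acute sets in [4].

**Remark 4.** The triangle inequality cannot be relaxed by any factor, for any $n\ge3$ and any $\xi$. Let $1<c\le\frac{n-1}{n-2}$, and set $C_{j\ell}=1$ and $C_{jk}=2c$ for distinct $j,k\ne\ell$. Take $\gamma_\ell=\lambda_\ell=0$ and $\gamma_j=2/\log(1/t)$ for $j\neq\ell$, with a common $\lambda_j$ that normalizes these rows. Up to order and a common factor, rows $j$ and $\ell$ are
$$(1,t,t^c,\dots,t^c)\quad\text{and}\quad(z,t,\dots,t),\qquad z=1-(n-2)(t-t^c).$$
Bernoulli's inequality gives $z\ge t$. Hence the first row strictly majorizes the second, and $E_\ell>E_j$. Choosing $t\in(0,1)$ with $E_j=L$ gives an optimum in which row $\ell$ is unsaturated.

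### 3.2 Squared Euclidean Costs

For the cost used by SNEkhorn, unsaturated rows exist, but their excess is bounded independently of the data, their number and their dimension.

**Theorem 5 (Control of every perplexity).** *If $C_{ij}=\|x_i-x_j\|^2$ for distinct points of a Euclidean space, every row of $P^{\rm se}$ has perplexity in $[\xi,e^2\xi]$.*

The proof shows that, off the diagonal, an unsaturated row is dominated entrywise by a geometric mean of saturated rows.

### 3.3 Arbitrary Costs

Let $s(n,\xi)$ be the least number of saturated rows over all $C\in\mathcal D$. Define
$$\kappa=\frac{L}{\xi-1},\qquad\delta=e^{\kappa-1}-\kappa,\qquad\theta(\xi)=\frac{L-\delta}{2L-\delta}.$$

**Theorem 6 (Worst case).** *We always have $s(n,\xi)\ge\theta(\xi)n$. For every integer $\xi\ge2$,*
$$\limsup_{n\to\infty}\frac{s(n,\xi)}n\le\theta(\xi)+\xi^{-2}.$$

Since $\max(0,1-L/2)\le\kappa<1$, convexity gives
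$$0<\delta\le(1-\kappa)/e\le L/(2e).\tag{4}$$
Thus $0.44<\theta(\xi)<1/2$. For instance, $\theta(30)\approx0.477$, so more than half of the rows can be unsaturated.

## 4 A Perplexity Threshold for Sampled Data

Let $\mathcal M$ be a compact smooth submanifold of a Euclidean space, without boundary and of dimension $d\ge1$. Let $x_1,\dots,x_n$ be independent samples from a measure $\mu$ with continuous positive density $\rho$ on $\mathcal M$, and let $C_{ij}=\|x_i-x_j\|^2$. Set
$$\gamma_i^\circ=\frac1{\pi e}\Big(\frac{\xi}{n\rho(x_i)}\Big)^{2/d}.$$

**Theorem 7 (Threshold for full saturation).** *For every $\varepsilon\in(0,1)$ there is $K=K(\mathcal M,\rho,\varepsilon)$ with the following properties.*

*(i) If $K\log n\le\xi\le n/K$, then with probability at least $1-1/n$ all $n$ rows are saturated, and there is a dual solution with $|\gamma_i/\gamma_i^\circ-1|\le\varepsilon$ for all $i$.*

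*(ii) If $\xi\ge13$ is an integer and $2K\xi(\log\xi)^d\le\log n$, then with probability at least $1-\varepsilon$ the number of unsaturated rows is at least*
$$n\exp\big(-K\xi(\log\xi)^d\big)\ge\sqrt n.$$

**Interpretation.** The threshold lies between the orders $\log n/(\log\log n)^d$ and $\log n$. At a fixed integer perplexity $\xi\geq13$, a positive proportion of the rows is unsaturated. The proportion we prove is very small, so this does not conflict with the experiments of [10].

**Related Work.** Large-sample limits of the bandwidths of ordinary entropic affinities are studied in [1, 8]. There each bandwidth solves its own scalar equation, whereas (SEA) couples $2n$ unknowns. Doubly stochastic kernels with a single bandwidth are analyzed in [2, 7]. The formula for $\gamma_i^\circ$ inverts the relation between perplexity and density suggested for such kernels in [7]. To solve the coupled system, we bound its inverse Jacobian in the maximum norm with the exponential weights of Combes and Thomas [3].

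## 5 Conclusion

Symmetric entropic affinities calibrate every row exactly for metric costs, and for manifold samples once the perplexity is a large multiple of $\log n$. On arbitrary Euclidean data they do so up to an absolute factor. For arbitrary costs, only about half of the rows need be calibrated. We leave open the factor $(\log\log n)^d$ in Theorem 7, manifolds with boundary, and the best constant in Theorem 5.

## A Proofs

### A.1 Proof of Proposition 1

(a) The matrix $\mathbf 1\mathbf 1^\top/n$ is positive and strictly satisfies the entropy constraints. By the Kuhn–Tucker theorem [9, Section 28], the dual is attained with no gap. Moreover, a feasible $P$ and a pair $(\gamma,\lambda)$ with $\gamma\geq0$ are both optimal exactly when complementary slackness holds and $P$ minimizes the Lagrangian over symmetric nonnegative matrices. Up to a constant, the Lagrangian is
$$\frac12\sum_{i,j}\big[(2C_{ij}-\lambda_i-\lambda_j)P_{ij}+(\gamma_i+\gamma_j)P_{ij}(\log P_{ij}-1)\big].$$
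Minimizing each term over $P_{ij}\ge0$ gives (1) and (2).

(b) With the convention $0\log0=0$, we have $2C_{ij}\ge\lambda_i+\lambda_j-(\gamma_i+\gamma_j)\log P_{ij}$, with equality if $P_{ij}>0$. Multiplying by $Q_{ij}/2$ and summing gives
$$\langle Q,C\rangle\ge\sum_i\lambda_i+\sum_{i:\gamma_i>0}\gamma_i\big[E_i(Q)+\mathrm{KL}(Q_{i:}|P_{i:})\big].$$
For $Q=P$ this is an equality, and the right side is $\sum_i\lambda_i+L\sum_i\gamma_i$. Subtracting proves (3).

(c) The diagonal cases of (1) and (2) give $\lambda\le0$. Thus (2) is strict for $i\ne j$, which forces $P_{ij}=0$. One dual solution therefore determines all off-diagonal entries of every optimum, and the row sums determine the diagonal. If $\gamma=0$, then $P$ is the identity, which is infeasible. ∎

From now on $P=P^{\rm se}$. Given a dual solution, let $S=\{j:\gamma_j>0\}\ne\emptyset$ and let $I$ be its complement. Rows in $S$ are saturated. For $\ell\in I$ and $j,k\in S$, (1) gives
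$$\gamma_j\log(P_{jj}/P_{j\ell})=2C_{j\ell}-\lambda_\ell>0,\tag{5}$$
$$\gamma_j\log\frac{P_{jk}}{P_{\ell j}}+\gamma_k\log\frac{P_{jk}}{P_{\ell k}}=M_{jk}:=2(C_{j\ell}+C_{\ell k}-C_{jk})-2\lambda_\ell.\tag{6}$$

### A.2 Proof of Theorem 3

Suppose $\ell\in I$. We must show that row $\ell$ is saturated and that $C$ is a star centered at $\ell$. Write $p_k=P_{\ell k}$ and choose $j\in S$ maximizing $p_j$. For $k\notin\{j,\ell\}$, let $\Delta_k=P_{jk}-p_k$.

If $k\in S$, then $M_{jk}\ge0$ and (6) give $P_{jk}\ge\min(p_j,p_k)=p_k$, so $\Delta_k\ge0$. If $k\in I$, then $p_k=0$, so $\Delta_k>0$. With $\Delta=\sum_k\Delta_k$, the row sums give $P_{\ell\ell}=P_{jj}+\Delta$.

The function $\varphi(t)=h(P_{jj}+t)-h(P_{jj})$ is concave and vanishes at $0$, so it is subadditive. By (5), $p_k\le p_j<P_{jj}$ for $k\notin\{j,\ell\}$. Strict concavity of $h$ yields
$$E_j(P)-E_\ell(P)=\sum_k\big[h(p_k+\Delta_k)-h(p_k)\big]-\varphi(\Delta)\ \ge\ \sum_k\varphi(\Delta_k)-\varphi(\Delta)\ \ge\ 0,$$
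and the first inequality is strict if $\Delta>0$. But $E_j(P)=L\le E_\ell(P)$. Hence $E_\ell(P)=L$ and $\Delta=0$.

It follows that $I=\{\ell\}$ and $P_{jk}=p_k$ for $k\in S\setminus\{j\}$. Now (6) reads $\gamma_j\log(p_k/p_j)=M_{jk}\ge0$. Thus $p_k=p_j$ and $M_{jk}=0$, which forces $C_{jk}=C_{j\ell}+C_{\ell k}$. Every index of $S$ is therefore a maximizer and can play the role of $j$. So $C$ is a star centered at $\ell$. ∎

### A.3 Proof of Theorem 5

Let $\ell\in I$. For $j,k\in S$, set $u_j=-\log P_{\ell j}$ and $U_{jk}=-\log P_{jk}$. The matrix in (6) is
$$M_{jk}=4\langle x_j-x_\ell,x_k-x_\ell\rangle-2\lambda_\ell,$$
which is positive semidefinite.

Let $q$ maximize $\frac12q^\top Uq-u^\top q$ over probability vectors on $S$. The first-order condition gives a number $v$ with $(Uq)_j-u_j\le v$ for all $j\in S$, and equality whenever $q_j>0$. By (6),
$$0\le q^\top Mq=2\sum_jq_j\gamma_j\big(u_j-(Uq)_j\big)=-2v\sum_jq_j\gamma_j.$$
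Hence $v\le0$, and $u_j\ge\sum_kq_kU_{jk}$ for every $j\in S$.

The function $f(t)=(t+2)e^{-t}$ is decreasing and convex on $[0,\infty)$. Therefore
$$\sum_{j\in S}f(u_j)\le\sum_{k\in S}q_k\sum_{j\in S}f(U_{jk})\le\sum_{k\in S}q_k\big(E_k(P)+2\big)=L+2.$$
With $a=P_{\ell\ell}$, the left side equals $E_\ell(P)-h(a)+2(1-a)$ by Proposition 1(c). Thus $E_\ell(P)\le L+2a+h(a)\le L+2$. ∎

### A.4 Proof of Theorem 6

**Lower bound.** For $j\in S$, merge the entries of row $j$ indexed by $S$ into one entry $b=1-\sum_{\ell\in I}P_{j\ell}$. The new vector has entropy at most $L$. By (5), its largest entry is $b$, so $b\ge1/\xi$. Concavity of $h$ on $[1/\xi,1]$ gives $h(b)\ge\kappa(1-b)$. Hence
$$\sum_{\ell\in I}\big[h(P_{j\ell})+\kappa P_{j\ell}\big]\le L.$$
The function $\psi(a)=h(a)-\kappa(1-a)$ has maximum $\delta$, attained at $a_*=e^{\kappa-1}$. For $\ell\in I$, Proposition 1(c) gives
$$\sum_{j\in S}\big[h(P_{j\ell})+\kappa P_{j\ell}\big]=E_\ell(P)-\psi(P_{\ell\ell})\ge L-\delta.$$
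Summing both inequalities yields $|I|(L-\delta)\le|S|L$, that is, $|S|\ge\theta(\xi)n$.

**Realizing a prescribed optimum.** Suppose $Q\in\mathcal P$ and a partition $I\cup S$ of the indices satisfy the following conditions.

- Each row in $S$ is positive, has entropy $L$, and has its strict maximum on the diagonal.
- Each row in $I$ has entropy above $L$, and $Q_{\ell\ell'}=0$ for distinct $\ell,\ell'\in I$.

Set $(\gamma_j,\lambda_j)=(1,\log Q_{jj})$ on $S$ and $(0,0)$ on $I$. Define $C_{ij}$ by solving (1) for pairs meeting $S$. Within $I$, set $C_{\ell\ell}=0$ and $C_{\ell\ell'}=1$. Then $C\in\mathcal D$ and $(\gamma,\lambda)$ certifies $Q$. This cost has exactly $|S|$ saturated rows.

**Construction.** Let $a=\lceil\xi a_*\rceil/\xi$ and $\delta'=\psi(a)$. Since $|\psi''|\le e$ on $[a_*,1]$, we have $0\le\delta-\delta'\le e/(2\xi^2)$. Let $k=\xi(1-a)$, an integer. Fix $\sigma>a-h(a)/L$; the latter number is nonnegative because $a\ge1/\xi$.

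For large $n$, split the indices into $I,S_1,S_2$, where $u=|I|$ is a multiple of $\xi-1$, $|S_1|=uk/(\xi-1)$, and $|S_2|/u\to\sigma$. Divide $I$ into groups of size $\xi-1$, and assign $k$ indices of $S_1$ to each group, using each index once. Define the off-diagonal entries of a symmetric matrix $Q$ to be:

- $w$ between a group and its assigned indices;
- $v$ between $I$ and $S_2$;
- $0$ within $I$;
- $\eta$ for all other pairs.

Choose the diagonal so that the rows sum to one.

First take $\eta=0$ and $w=1/\xi$. Take $v=v_0\in(0,\frac1{u+1})$ with $uh(v_0)+h(1-uv_0)=L$. All rows in $S=S_1\cup S_2$ then have entropy $L$. Since $uv_0\log(u+1)\le L$, we have $uv_0\to0$ and $uh(v_0)\to L$. The rows in $I$ therefore have diagonal entries tending to $a$, and entropies tending to $(1-a)L+\sigma L+h(a)>L$.

Now fix a large $n$ and let $\eta>0$ be small. The entropy of a row in $S_1$ depends only on $w$ and $\eta$. It increases in $w$ until $w$ equals the diagonal entry. At that point all entries are below $1/\xi$, so the entropy exceeds $L$. For fixed $w<1/\xi$, it is below $L$ when $\eta$ is small. Hence it equals $L$ at some $w(\eta)$ strictly below the diagonal entry, and $w(\eta)\to1/\xi$. Likewise, the rows in $S_2$ have entropy $L$ at some $v(\eta)\to v_0$. For small $\eta$, both conditions above hold.

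Finally, as $\sigma$ decreases to $a-h(a)/L$, the limit of $|S|/|I|$ decreases to
$$\frac{\xi(1-a)}{\xi-1}+a-\frac{h(a)}L=1-\frac{\delta'}L.$$
Using (4), we conclude that
$$\limsup_n\frac{s(n,\xi)}n\le\frac{L-\delta'}{2L-\delta'}\le\theta(\xi)+\frac{\delta-\delta'}{3L}\le\theta(\xi)+\xi^{-2}.\qquad∎$$

### A.5 Proof of Theorem 7(i)

Constants $c>0$, and those implicit in $\lesssim$, depend only on $(\mathcal M,\rho)$. Balls are Euclidean. For $x\in\mathcal M$, we have $\mu(B(x,s))\lesssim s^d$ for all $s$, and $\mu(B(x,s))\gtrsim s^d$ for $s\le1$. Set
$$r=(\xi/n)^{1/d},\qquad t_{ij}=\|x_i-x_j\|/r,\qquad g_i=\rho(x_i)^{-2/d}/(\pi e).$$
The $g_i$ are bounded above and below. Taking $K$ large makes $r$ small and $\xi$ large.

**Step 1: the equations.** For $z_i=(\alpha_i,\beta_i)\in\mathbb R^2$ with $\|z\|_\infty=\max_i|z_i|$ small, define
$$w_{ij}(z)=\frac{2t_{ij}^2-\frac d2(g_i+g_j)-\alpha_i-\alpha_j}{g_i+g_j+\beta_i+\beta_j},\qquad Q_{ij}(z)=\frac{e^{-w_{ij}(z)}}\xi,$$
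$$F_i(z)=\Big(\sum_jQ_{ij}-1,\ \sum_jQ_{ij}(1+w_{ij})-1\Big).$$
If $F(z)=0$, then $Q(z)\in\mathcal P$ and all its entropies equal $L$. It also satisfies (1) with
$$\gamma_i=r^2(g_i+\beta_i)>0,\qquad\lambda_i=r^2(\alpha_i+\tfrac d2g_i)-L\gamma_i.$$
Since $\gamma_i^\circ=r^2g_i$, Proposition 1 reduces the claim to finding a zero of $F$ with small $\|z\|_\infty$.

Put $\phi_{ij}=(1,w_{ij}(0))^\top$. The Jacobian $J=DF(0)$ is
$$(Jv)_i=\sum_jA_{ij}(v_i+v_j),\qquad A_{ij}=\frac{Q_{ij}(0)}{g_i+g_j}\phi_{ij}\phi_{ij}^\top.$$
For $\|z\|_\infty\le c$, the summands of $F_i$ and their first two derivatives are $\lesssim\xi^{-1}e^{-ct_{ij}^2}$. The same bound holds for $\|A_{ij}\|$.

**Step 2: a rigid configuration.** Fix $i$. Let $m_0=x_i,m_1,m_2$ lie at arc lengths $0,r,2r$ on a geodesic, and let $B_a$ be the set of indices of samples in $B(m_a,\tau r)$. For $j\in B_a$ and $k\in B_b$,
$$w_{jk}(0)=(a-b)^2/g_i-d/2+O(\tau)+o(1),$$
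uniformly as $r\to0$. Choose nine indices $j_1,\dots,j_9$, three from each $B_a$, with repetitions allowed. Consider the linear map
$$(\mathbb R^2)^9\ni(y_s)_s\mapsto\big(\phi_{j_sj_t}\cdot(y_s+y_t)\big)_{s<t}.$$
Without the error terms, this map is injective. Indeed, write $y_s=(\alpha_s,\beta_s)$ for a vector in its kernel. The three equations within each triple force $\alpha_s-\frac d2\beta_s=0$. The other equations then give $\beta_s+\beta_t=0$ across different triples. As there are three triples, $\beta=0$.

By compactness in $g_i$, we can fix $\tau\in(0,1)$, depending only on $(\mathcal M,\rho)$, so that this map is uniformly bounded below for small $r$. For $v\in(\mathbb R^2)^n$ and $e_{jk}=(\phi_{jk}\cdot(v_j+v_k))^2$, we obtain
$$|v_{j_1}|^2\lesssim\sum_{s<t}e_{j_sj_t}.\tag{7}$$

**Step 3: concentration.** Apply Chernoff's bound to the balls of radius $\tau r/2$ around a maximal $\tau r/2$-separated subset of $\mathcal M$. Outside an event of probability $\lesssim ne^{-c\xi}$, every ball $B(x,\tau r)$ with $x\in\mathcal M$ contains $\gtrsim\xi$ samples, and
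$$\#\{j:t_{ij}\le s\}\lesssim\xi s^d\qquad\text{for all }i\text{ and }s\ge1.\tag{8}$$

Conditionally on $x_i$, the off-diagonal summands of $F_i(0)$ are independent, are $O(1/\xi)$, and have total variance $O(1/\xi)$. The diagonal term is $O(1/\xi)$. Use normal coordinates, uniform continuity of $\rho$, and the Gaussian bound of Step 1. They show that, uniformly in $x_i$ as $r\to0$, the means of the two off-diagonal sums tend to
$$\rho(x_i)\int_{\mathbb R^d}e^{d/2-|y|^2/g_i}\Big(1,\ 1+\frac{|y|^2}{g_i}-\frac d2\Big)dy=(1,1).$$
Fix $\eta\in(0,1)$. For large $K$, Bernstein's inequality gives
$$\|F(0)\|_\infty\le\eta\tag{9}$$
outside an event of probability $\lesssim ne^{-c\eta^2\xi}$. The total failure probability is at most $1/n$ for large $K$. We work on the complementary event. The constants below do not depend on $\eta$.

**Step 4: coercivity.** In (7), take $j_1=i$ and average over independent uniform choices of the other eight indices in their sets. With $N_i=\{j:t_{ij}\le3\}$, this gives
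$$|v_i|^2\lesssim\xi^{-1}\sum_{j\in N_i}e_{ij}+\xi^{-2}\sum_{j,k\in N_i}e_{jk}.$$
By (8), each pair $(j,k)$ occurs in the last sum for $\lesssim\xi$ values of $i$. Also, $Q_{jk}(0)\gtrsim1/\xi$ when $t_{jk}\le6$. Summing over $i$ gives
$$\|v\|_2^2\lesssim\frac12\sum_{j,k}\frac{Q_{jk}(0)}{g_j+g_k}e_{jk}=\langle v,Jv\rangle.\tag{10}$$
Taking $v$ supported at $i$ shows also that $\sum_jA_{ij}\succeq c\,\mathrm{Id}$.

**Step 5: the inverse in the maximum norm.** Let $Jv=f$. Fix $i$, and set $\chi_j=e^{-\omega t_{ij}}$ with $0<\omega\le1$. By symmetry,
$$\langle\chi v,J(\chi v)\rangle=\langle\chi v,\chi f\rangle-\frac12\sum_{j,k}(\chi_j-\chi_k)^2v_j^\top A_{jk}v_k.$$
We have $(\chi_j-\chi_k)^2\le\omega^2t_{jk}^2e^{t_{jk}}\chi_j\chi_k$. By (8), $\sum_kt_{jk}^2e^{t_{jk}}\|A_{jk}\|\lesssim1$. The last sum in the display is therefore $O(\omega^2\|\chi v\|_2^2)$. For a small fixed $\omega$, (10) and (8) give
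$$\|\chi v\|_2\lesssim\|\chi f\|_2\lesssim\sqrt\xi\,\|f\|_\infty.$$
Since $(\sum_jA_{ij})v_i=f_i-\sum_jA_{ij}v_j$ and $\sum_j\|A_{ij}\|^2\chi_j^{-2}\lesssim1/\xi$, Cauchy–Schwarz yields
$$|v_i|\lesssim|f_i|+\xi^{-1/2}\|\chi v\|_2\lesssim\|f\|_\infty.$$
Thus $\|J^{-1}\|_{\infty\to\infty}\le b$ for a constant $b$.

**Step 6: conclusion.** By Step 1 and (8), $\|DF(z)-J\|_{\infty\to\infty}\lesssim\|z\|_\infty$. For small $\eta$, the map $z\mapsto z-J^{-1}F(z)$ is therefore a $\frac12$-contraction on $\{\|z\|_\infty\le2b\eta\}$. By (9), it maps this set into itself. Its fixed point is a zero of $F$. Choosing $\eta$ small in terms of $\varepsilon$ finishes the proof. ∎

### A.6 Proof of Theorem 7(ii)

We bound the bandwidths locally, show that a certain nearly isolated cluster has an unsaturated row, and then count such clusters. Write $\Lambda=L+2$.

**Lemma 8.** *Let $C$ be as in Theorem 5, and let $W_i>0$ satisfy $|W_i-W_j|\le\|x_i-x_j\|$. Suppose that for each $k$ there are an index set $B_k\ni k$ with $|B_k|>\xi$ and a number $D_k\le W_k/(8\Lambda)$ such that*
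$$\max_{j\in B_k}\|x_j-x_k\|\le D_k\min\{1,\log(|B_k|/\xi)\}.$$
*Then every dual solution satisfies $\max_k\gamma_k/W_k\le536\,\Lambda\max_kD_k^2/W_k$.*

*Proof.* Let $\Theta=\max_i\gamma_i/W_i>0$ be attained at $k$, and let $l_j=\sum_iP_{ji}\|x_i-x_j\|$. If $P_{ji}>0$ and $t=\|x_i-x_j\|$, then (1) and Proposition 1(c) give
$$-\log P_{ji}\ge\frac{2t^2}{\Theta(2W_j+t)}.$$
The right side is convex in $t$. Jensen's inequality and Theorem 5 give $2l_j^2\le\Theta\Lambda(2W_j+l_j)$, so
$$l_j\le\sqrt{\Theta\Lambda W_j}+\Theta\Lambda/2.\tag{11}$$

Let $T$ be the average over $j\in B_k$ of the permutation matrices exchanging $k$ and $j$. Set $Q=TPT\in\mathcal P$. By concavity, the rows of $TP$ have entropy at least $L$. Its row $k$ has entries at most $1/|B_k|$, because the columns of $P$ sum to one. Right multiplication by $T$ does not decrease row entropies. Thus $Q$ is feasible and $E_k(Q)\ge\log|B_k|$. By (3),
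$$\gamma_k\log(|B_k|/\xi)\le\langle Q-P,C\rangle.$$

Translate so that $x_k=0$. Let $X$ have rows $x_i$, let $Y=X-TX$, and let $a=\max_{j\in B_k}\|x_j\|$. The rows of $Y$ vanish outside $B_k$, with $\sum_j\|Y_j\|\le2a$ and $\|Y\|_F^2\le2a^2$. Every $Q'\in\mathcal P$ satisfies $\langle Q',C\rangle=2\|X\|_F^2-2\langle X,Q'X\rangle$. Since $\|(PX)_j\|\le a+l_j$ on $B_k$,
$$\langle Q-P,C\rangle=4\langle Y,PX\rangle-2\langle Y,PY\rangle\le a\Big(12a+8\max_{j\in B_k}l_j\Big).$$
Using (11) and $W_j\le2W_k$ on $B_k$, we obtain
$$\gamma_k\le12D_k^2+8D_k\sqrt{2\Lambda\gamma_k}+4D_k\Lambda\Theta.$$
The last term is at most $\gamma_k/2$. Hence $\gamma_k\le(48+512\Lambda)D_k^2\le536\Lambda D_k^2$. ∎

Let $\xi\ge13$ be an integer, and let $m=2N+1$ be the odd number in $\{\xi+1,\xi+2\}$. Let $C^\circ$ be the squared distance matrix of $N$ points at $-1$, $N$ points at $1$, and one point, indexed by $o$, at $0$. Set $\eta=c_0\xi^{-14}$ for a sufficiently small absolute constant $c_0$.

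**Lemma 9.** *Let $C\in\mathcal D$, and let $B$ be a set of $m$ indices. Suppose that a positive multiple of the block $C_{BB}$ is entrywise within $\eta$ of $C^\circ$, and that*
$$\sum_{k\notin B}\big[P_{jk}+h(P_{jk})\big]\le\eta\qquad\text{for all }j\in B.\tag{12}$$
*Then row $o$ of $P$ is unsaturated.*

*Proof.* We first solve the $m$-point problem with cost $C^\circ$. For $s>0$, put $y=2N(\cosh s-1)$ and $Z=m+y$. Define $ZP^\circ_{jk}$ to be $e^s$ for indices on the same side, $e^{-s}$ for opposite sides, $1$ between $o$ and any other index, and $1+y$ at $(o,o)$. This matrix is symmetric and stochastic. For $j\ne o$,
$$E_j(P^\circ)=\log Z-\frac{2Ns\sinh s}Z\le\log Z-\frac{2y}Z,\qquad E_o(P^\circ)=\log Z-\frac{(1+y)\log(1+y)}Z.$$
At $y=0$, row $j$ has perplexity $m>\xi$. At $y=3$ we have $Z\ge18$, so its perplexity is at most
$$Ze^{-6/Z}\le Z-6+18/Z\le m-2\le\xi.$$
Fix $y\in(0,3]$ with $E_j(P^\circ)=L$. The largest entry $e^s/Z$ of that row is at least $1/\xi$, so $s\ge\log(m/\xi)\ge1/m$. Since $Ns^2\le y\le3$, we get $s\le1$ and $y\ge m^{-2}$. All entries of $P^\circ$ are at least $1/(4m)$. By concavity, $2y-(1+y)\log(1+y)\ge0.15y$ on $[0,3]$. Therefore
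$$E_o(P^\circ)\ge L+0.1\,m^{-3}.\tag{13}$$
A certificate for $P^\circ$ is given by $\gamma_o=\lambda_o=0$ and, for $j\ne o$, by $\gamma_j=2/s\ge2$ and $\lambda_j=\gamma_j(s-\log Z)$.

We now compare $P$ with $P^\circ$. Rescale $C$ so that the multiple in the hypothesis is $1$. Put $b_j=\sum_{k\notin B}P_{jk}$ and $\widetilde P=P_{BB}+\operatorname{diag}(b)$. This matrix is symmetric and stochastic. By (12) and $h'\ge-1$, its entropies are at least $L-\eta$.

Let $Q=(1-m^2\eta)P^\circ+m\eta\mathbf 1\mathbf 1^\top$. Its entries are at least $1/(4m)$, and by concavity its entropies are at least $L+m\eta$. Since $|h'|\le m$ on $[1/(8m),1]$, replacing $P_{BB}$ by $Q-\operatorname{diag}(b)$ leaves $P$ feasible. Optimality of $P$ gives $\langle\widetilde P,C_{BB}\rangle\le\langle Q,C_{BB}\rangle$. It follows that
$$\langle\widetilde P-P^\circ,C^\circ\rangle\le2m\eta+4m^3\eta.$$
Applying (3) to $P^\circ$ gives $\sum_{j\ne o}\mathrm{KL}(\widetilde P_{j:}|P^\circ_{j:})\le4m^3\eta$. Pinsker's inequality, symmetry and the row sums now give
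$$\sum_{j\in B}|P_{oj}-P^\circ_{oj}|=O(m^{5/2}\sqrt\eta).$$
Using $|h'|\le m$ again, we get $E_o(P)\ge E_o(P^\circ)-O(m^{7/2}\sqrt\eta)$. By (13), this exceeds $L$ when $c_0$ is small. ∎

We can now prove Theorem 7(ii). Keep $r=(\xi/n)^{1/d}$. For a constant $A\ge8$ to be chosen, set
$$\varrho=r/\xi,\qquad D=Ar,\qquad R=A\Lambda D,\qquad\text{so that}\quad nR^d=(A^2\Lambda)^d\xi.$$
We choose $K$ after $A$. A large $K$ forces $n$ to be large and $\xi\le\log n$. All $o(1)$ terms below are uniform in such $\xi$. In particular, $R=o(1)$ and $\varrho=o(\eta)$.

**Step 1: many clusters occur.** Choose $\gtrsim R^{-d}$ centers $x\in\mathcal M$ whose balls $B(x,R)$ are disjoint. For each center, let $x_\pm$ lie at arc lengths $\pm\varrho$ on a geodesic through $x$. Let $G_x$ be the event that $B(x,R)$ contains exactly $m$ samples, of which $N$, $1$ and $N$ lie within $\eta\varrho/20$ of $x_-$, $x$ and $x_+$ respectively. On $G_x$, the index set $B$ of these samples satisfies the cost hypothesis of Lemma 9, with multiple $\varrho^{-2}$.

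Let $\mu_-,\mu_0,\mu_+$ be the masses of the three small balls, and let $v_x=\mu(B(x,R))$. Then
$$\mathbb P(G_x)=\frac{n!}{(n-m)!\,(N!)^2}\,\mu_-^N\mu_0\mu_+^N(1-v_x)^{n-m}.$$
Here $n\mu_\pm,n\mu_0\gtrsim\xi^{-15d}$ and $nv_x\lesssim(A^2\Lambda)^d\xi$. Thus $V=\sum_x\mathbf 1_{G_x}$ satisfies
$$\mathbb EV\ge4n\exp(-K\xi L^d)\ge4\sqrt n$$
when $K$ is large in terms of $A$. For distinct centers, the same multinomial calculation gives
$$\mathbb P(G_x\cap G_{x'})\le\frac{\mathbb P(G_x)\mathbb P(G_{x'})}{(1-v_x)^m(1-v_{x'})^m}=(1+o(1))\mathbb P(G_x)\mathbb P(G_{x'}).$$
By Chebyshev's inequality, $V\ge\mathbb EV/2$ with probability $1-o(1)$.

**Step 2: the surrounding bandwidths are small.** Condition on $G_x$ and on the set $B$. The other samples are independent, with law $\mu$ conditioned to lie outside $B(x,R)$. Define
$$W(y)=R+\|y-x\|,\qquad D(y)=D\sqrt{W(y)/R}\le W(y)/(8\Lambda).$$
For $y\in\mathcal M\setminus B(x,R)$,
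$$\mu\big(B(y,D(y))\setminus B(x,R)\big)\gtrsim D(y)^d.$$
Indeed, if $\|y-x\|\ge2R$, the two balls are disjoint. Otherwise, follow the gradient of $\|\cdot-x\|$ on $\mathcal M$ from $y$ for arc length $D(y)/2$. This gradient has norm at least $1/2$ along the path when $R$ is small. The open ball of radius $D(y)/4$ around the endpoint then lies in the set.

By Chernoff's bound, the probability that some $k\notin B$ has fewer than $e\xi$ samples in $B(x_k,D(x_k))$ is
$$\lesssim n\int\exp\big(-cA^d\xi(W(y)/R)^{d/2}\big)\,d\mu(y)\lesssim(A^2\Lambda)^d\xi\,e^{-cA^d\xi}.$$
The second inequality follows by summing over dyadic shells. For large $A$, this probability is at most $\varepsilon/16$, uniformly in $\xi$.

Outside this event, apply Lemma 8 with $W_k=W(x_k)$ and $D_k=D(x_k)$. For $k\notin B$, let $B_k$ index the samples in $B(x_k,D_k)$. For $k\in B$, let $B_k=B$. The latter choice is admissible because the cluster has diameter at most $3\varrho\le D/m$, and $\log(m/\xi)\ge1/m$. We obtain
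$$\gamma_k\lesssim\frac{R}{A^2\Lambda}W(x_k)\qquad\text{for all }k.\tag{14}$$

**Step 3: most clusters are nearly isolated.** Let $j\in B$, $k\notin B$, and $t_k=\|x_k-x\|/R\ge1$. Then $\|x_j-x_k\|\ge Rt_k/2$ and $W(x_j)+W(x_k)\le4Rt_k$. By (1), Proposition 1(c) and (14),
$$P_{jk}\le e^{-cA^2\Lambda t_k}.$$
The conditional mean of $\sum_{k\notin B}e^{-t_k}$ is $\lesssim nR^d$. By Markov's inequality, this sum is $\lesssim\varepsilon^{-1}nR^d$ except with conditional probability $\varepsilon/16$. Since $t+h(t)\le2\sqrt t$ on $[0,1]$, the left side of (12) is then
$$\lesssim\varepsilon^{-1}(A^2\Lambda)^d\xi\,e^{-cA^2\Lambda/2}.$$
For $A$ large in terms of $(\mathcal M,\rho,\varepsilon)$, this gives (12), uniformly in $\xi$. By Lemma 9, conditionally on $G_x$, the cluster contains an unsaturated row with probability at least $1-\varepsilon/8$.

**Step 4: conclusion.** Let $V'$ count the centers for which $G_x$ holds but the cluster contains no unsaturated row. Then $\mathbb EV'\le\varepsilon\,\mathbb EV/8$, so $V'\le\mathbb EV/4$ with probability at least $1-\varepsilon/2$. The clusters are disjoint. With probability at least $1-\varepsilon$, there are therefore at least
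$$V-V'\ge\mathbb EV/4\ge n\exp(-K\xi L^d)$$
unsaturated rows. ∎

## References

[1] A. Auffinger and D. Fletcher. Equilibrium distributions for t-distributed stochastic neighbour embedding. arXiv:2304.03727, 2023.

[2] X. Cheng and B. Landa. Bi-stochastically normalized graph Laplacian: convergence to manifold Laplacian and robustness to outlier noise. arXiv:2206.11386, 2022.

[3] J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.

[4] P. Erdős and Z. Füredi. The greatest angle among $n$ points in the $d$-dimensional Euclidean space. *Annals of Discrete Mathematics*, 17:275–283, 1983.

[5] A. Garg, R. Shukla, S. Srivastava and A. K. Jagannatham. SEMIKHORN: Globally balanced affinities for mmWave localization in MU mMIMO systems. arXiv:2606.06640, 2026.

[6] G. E. Hinton and S. Roweis. Stochastic neighbor embedding. *NeurIPS*, 2002.

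[7] B. Landa and X. Cheng. Robust inference of manifold density and geometry by doubly stochastic scaling. arXiv:2209.08004, 2022.

[8] R. Murray and A. Pickarski. Large data limits and scaling laws for tSNE. arXiv:2410.13063, 2024.

[9] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[10] H. Van Assel, T. Vayer, R. Flamary and N. Courty. SNEkhorn: Dimension reduction with symmetric entropic affinities. *NeurIPS*, 2023. arXiv:2305.13797.

[11] H. Van Assel, T. Vayer, R. Flamary and N. Courty. Optimal transport with adaptive regularisation. arXiv:2310.02925, 2023.

[12] L. van der Maaten and G. Hinton. Visualizing data using t-SNE. *Journal of Machine Learning Research*, 9, 2008.
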